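# A SHORT PROOF OF THE EXISTENCE OF THE ASYMPTOTIC BOUND FOR SPHERICAL CODES

Claude

*Autonomous unpublished manuscript*

*ABSTRACT.* A spherical code determines a code point $(R,\varphi)$ := *(rate, minimal angle)*. By a theorem of Manin and Marcolli, the open region densely filled by code points is bounded above, for $0<\varphi\le\pi/2$, by the graph of a continuous decreasing function, which diverges at $0$ and vanishes at $\pi/2$.

We give a short self–contained proof. It rests on one observation: every unit vector in $\mathbf R^n$ carries at least $k/n$ of its squared length on some $k$ cyclically consecutive coordinates. The proof also identifies the boundary function with the upper exponential growth rate of the largest codes.

## 1. Introduction: notation and summary

**1.1. Discrete codes.** For codes over a fixed finite alphabet, the limit points of the pairs (rate, relative distance) form the undergraph of a continuous function, called the *asymptotic bound* ([Man81], [ManMar11]). This is proved by *spoiling* a code, for instance by deleting a letter (puncturing) or by keeping the words with a prescribed letter (shortening). Manin and Marcolli carried this theory over to spheres in [ManMar19]. We quote that paper by the numbering of its arXiv version.

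**1.2. Spherical codes and their code points.** A *spherical code* of dimension $n$ is a finite set $X\subset S^{n-1}\subset\mathbf R^n$ with at least two points. Its rate is $R(X)=n^{-1}\log_2\operatorname{card}X$, and $\varphi_X$ is the smallest angle between two of its points. Its *code point* is $(R(X),\varphi_X)$. For $\varphi>0$, let $M(n,\varphi)$ be the largest cardinality of such a code with $\varphi_X\ge\varphi$.

**1.2.1. Definition** ([ManMar19], 2.1.1). *In the space $[0,\infty)\times[0,\pi]$, let $\mathcal P$ be the set of code points, $\mathcal A$ the set of accumulation points of $\mathcal P$, and $\mathcal U$ the interior of $\mathcal A$ in this space. Put*

$$\alpha(\varphi)=\sup\{R\mid (R,\varphi)\in\mathcal U\},\qquad \sup\emptyset:=0 .$$

*The asymptotic bound $\Gamma$ consists of the points $(\alpha(\varphi),\varphi)$ with $\alpha(\varphi)<\infty$.*

**1.3. The existence theorem.** The main result of [ManMar19] is Theorem 2.9.9. It says that for $0<\varphi\le\pi/2$ the function $\alpha$ is continuous and decreases from $\infty$ to $0$. It also describes $\mathcal U$ as the undergraph of $\alpha$, and as the union of certain *lower controlling regions* attached to the points of $\Gamma$.

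We prove these assertions in Theorem 3.3.1, with strict monotonicity and with the formula

$$\alpha(\varphi)=\limsup_{n\to\infty}\frac{\log_2M(n,\varphi)}{n},\qquad 0<\varphi\le\pi. \tag{1.1}$$

One adjustment of the printed statement is forced. The set $\mathcal U$ is open by definition, so it is the strict undergraph $R<\alpha(\varphi)$. The closed undergraph, which the closed controlling regions fill, is $\mathcal U\cup\Gamma$.

**1.4. Earlier work and the method.** The proof in [ManMar19] runs through nine lemmas. It uses three families of spoiling operations, the linear programming bound of [KaLe78], and four kinds of controlling regions depending on a cutoff. For the last step it refers to the discrete case. We use none of these results.

Continuity of the right hand side of (1.1) can also be deduced from the classical comparison of codes at two angles, due to Sidelnikov [Sid74] and Levenshtein; see [BaMu07], formula (1) and Lemma 5, and [CoZh14], formula (2.5). There one averages over all positions of a spherical cap and estimates its area. This gives a sharper estimate than our (2.3). However, it only limits how fast the rate can change. Strict monotonicity and the controlling regions require an estimate in the opposite direction as well.

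We get both estimates from one covering of the sphere by $n$ explicit sets, with no integration over the sphere. The resulting operations are block versions of puncturing and shortening, and the plan of playing two such operations against each other is that of [Man81]. The passage from a cap to a ball and then to a hemisphere is borrowed from the classical comparison ([BaMu07], sec. 3-A). Selecting a heavy block of coordinates is a standard averaging device, although we have not seen it applied to this theorem.

**1.5. Plan of the paper.** Section 2 establishes the properties of the right hand side of (1.1). Section 3 deduces the existence theorem, and also the characterisation of the code points in $\mathcal U$ by their multiplicity.

## 2. Spoiling by blocks of coordinates

**2.1. Three classical estimates.** We work with the variable $t=\cos\varphi$. For $-1\le t<1$, a *$t$–code* is a set of unit vectors with pairwise scalar products $\le t$, or equivalently with pairwise squared distances $\ge2(1-t)$. Let $N(n,t)=M(n,\arccos t)$ be the largest size of a $t$–code in $\mathbf R^n$. It is finite by compactness, and non–decreasing in $n$ and in $t$. Put

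$$\beta(t)=\limsup_{n\to\infty}\frac{\log_2N(n,t)}{n},\qquad \beta(1)=\infty .$$

If $V\subset\mathbf R^n$ is a $t$–code of the largest size, then

$$\text{for each } y\in\mathbf R^n \text{ there is } v\in V \text{ with } \langle y,v\rangle\ge t|y|, \tag{2.1}$$

since otherwise $y/|y|$ could be added to $V$.

In the next lemma, a) is due to Rankin [Ran55], b) is the usual volume bound, and c) is due to Chabauty, Shannon and Wyner ([Cha53], [Sha59], [Wyn65]).

**2.1.1. Lemma.** *a) $\beta(t)=0$ for $-1\le t<0$.*

*b) $N(k,1/2)\le3^k$ for $k\ge1$.*

*c) $\beta(t)\ge-\frac12\log_2(1-t^2)$ for $0<t<1$.*

**Proof.** a) A $t$–code $\{x_1,\dots,x_m\}$ satisfies $0\le|\sum x_i|^2\le m+m(m-1)t$. Hence $m\le1-1/t$ in every dimension.

b) The open balls of radius $1/2$ centred at the points of the code are disjoint and lie in a ball of radius $3/2$.

c) Let $t\le|y|\le1$, and take $v$ from (2.1). Then

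$$|y-tv|^2\le|y|^2-2t^2|y|+t^2=1-t^2-(1-|y|)(1+|y|-2t^2)\le1-t^2 .$$

So $N(n,t)$ balls of radius $\sqrt{1-t^2}$ cover the shell $t\le|y|\le1$. Comparing volumes, we get $N(n,t)(1-t^2)^{n/2}\ge1-t^n$. Now let $n\to\infty$. ∎

**2.2. Two spoiling operations.** The following lemma is the core of the proof. Both operations start from a block of coordinates on which the points of a code are long. The first keeps only this block. The second keeps only the points whose block has roughly a prescribed direction.

**2.2.1. Lemma.** *Let $n\ge1$, $0<\lambda\le1$, $k=\lceil\lambda n\rceil$, and $s,t\in[-1,1)$.*

*a) If $t\ge0$ and $1+s\le\lambda(1+t)$, then $N(n,s)\le n\,N(k,t)$.*

*b) If $4(t-s)\le\lambda(1-s)$, then $N(n,t)\le n\,3^k\,N(n+1,s)$.*

**Proof.** For $i$ modulo $n$, let $E_i$ be spanned by the standard basis vectors $e_{i+1},\dots,e_{i+k}$, with indices modulo $n$. Each coordinate is used $k$ times, so the squared lengths of the $n$ projections of a unit vector to the $E_i$ add up to $k\ge\lambda n$. Therefore $S^{n-1}$ is covered by the $n$ sets

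$$T_i=\{x\in S^{n-1}\mid \text{the projection of } x \text{ to } E_i \text{ has squared length}\ \ge\lambda\}.$$

It suffices to bound the size of a code contained in one $T_i$. For $x\in T_i$ write $x=x'+x''$ with $x'\in E_i$ and $x''\perp E_i$. Then $|x'|^2\ge\lambda$ and $|x''|^2\le1-\lambda$.

a) Distinct points $x,y$ of an $s$–code in $T_i$ satisfy

$$\langle x',y'\rangle\le s+|x''|\,|y''|\le s+1-\lambda\le\lambda t\le t\,|x'|\,|y'| .$$

Since $t<1$, the map $x\mapsto x'/|x'|$ is injective on this code, and its image is a $t$–code in $E_i\simeq\mathbf R^k$.

b) Let $V$ be a largest $\frac12$–code in $E_i$. Put $c=\sqrt\lambda/2$ and $r=\sqrt{1-c^2}$. By (2.1), for each $x\in T_i$ there is $v\in V$ with $\langle x,v\rangle=\langle x',v\rangle\ge c$, and then $|x-cv|\le r$. By Lemma 2.1.1 b), the set $T_i$ is thus covered by at most $3^k$ balls of radius $r$.

Send the ball with centre $cv$ to $S^n$ by

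$$x\mapsto\bigl(z,\sqrt{1-|z|^2}\bigr),\qquad z=(x-cv)/r .$$

This map multiplies distances by at least $1/r$. Our hypothesis says that $(1-t)/r^2\ge1-s$, so a $t$–code in the ball goes injectively to an $s$–code in $\mathbf R^{n+1}$. Hence each ball contains at most $N(n+1,s)$ points of a $t$–code. ∎

**2.3. Numerical spoiling.** We now let the dimension tend to infinity.

**2.3.1. Proposition.** *We have*

$$\beta(s)\le\frac{1+s}{1+t}\,\beta(t)\qquad\text{for } 0\le s\le t<1, \tag{2.2}$$

$$\beta(t)\le\beta(s)+7\,\frac{t-s}{1-t}\qquad\text{for } -1\le s\le t<1. \tag{2.3}$$

*The map $\beta:[-1,1]\to[0,\infty]$ is continuous. It vanishes on $[-1,0]$, and it is finite and strictly increasing on $[0,1)$.*

**Proof.** We may assume $s<t$. Lemma 2.2.1 a) with $\lambda=(1+s)/(1+t)$ gives (2.2), because $k/n\to\lambda$.

If $t-s\le(1-t)/4$, Lemma 2.2.1 b) applies with $\lambda=4(t-s)/(1-t)$ and gives $\beta(t)\le\beta(s)+\lambda\log_23$. This implies (2.3), as $4\log_23<7$. In general, cut $[s,t]$ into pieces of length at most $(1-t)/4$ and add the resulting inequalities.

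The function $\beta$ is non–decreasing and vanishes on $[-1,0)$. By (2.3) it is finite and continuous on $[-1,1)$, and so $\beta(0)=0$. By Lemma 2.1.1 c) it is positive on $(0,1)$ and tends to $\infty$ as $t\to1$. Positivity and (2.2) give strict monotonicity. ∎

## 3. Code points and the asymptotic bound

**3.1. Codes with prescribed parameters.** The change of variable $t=\cos\varphi$ is a homeomorphism of $[0,\pi]$ onto $[-1,1]$, so it preserves accumulation points and interiors. In the proofs we therefore write code points as $(R,t)$.

**3.1.1. Lemma.** *If $-1\le t<1$ and the integers $n,m\ge2$ satisfy $m\le N(n,t)$, then there is a code $X\subset S^{n-1}$ with $\operatorname{card}X=m$ and $\cos\varphi_X=t$.*

**Proof.** Take a $t$–code $\{x_1,\dots,x_m\}$ and move $x_1$ to $x_2$ along a path on the sphere. The quantity $\max_{i\ne j}\langle x_i,x_j\rangle$ varies continuously from a value $\le t$ to $1$. Stop when it equals $t$. At that moment the $m$ points are distinct, since $t<1$. ∎

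**3.2. Lower controlling regions.** These regions are needed only because they occur in the statement of the theorem. We write out in inequalities the Definition 2.9.6 c) of [ManMar19].

Let $P=(R_0,t_0)$ with $0\le t_0<1$. A *cutoff* is a point $(a_c,t_c)$ with $a_c>R_0$ and $t_0<t_c<1$. The region $\mathcal R_{D,c}(P)$ is bounded above by two segments issuing from $P$, on the lines joining $P$ to $(0,-1)$ and to $(a_c,t_c)$. It consists of the points $(R,t)$ for which either

$$t_0\le t\le t_c,\qquad 0\le R\le R_0\,\frac{1+t}{1+t_0}, \tag{3.1}$$

or

$$0\le t\le t_0,\qquad 0\le R\le R_0-\frac{a_c-R_0}{t_c-t_0}\,(t_0-t). \tag{3.2}$$

Theorem 2.9.9 of [ManMar19] is stated after the cutoff has been removed: $t_c\to1$, $a_c\to\infty$. The second segment then becomes vertical, and the limit region is

$$\mathcal R_D(P)=\Bigl\{(R,t)\Bigm| t_0\le t<1,\ \ 0\le R\le R_0\,\frac{1+t}{1+t_0}\Bigr\}.$$

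**3.3. Existence of the asymptotic bound.** We treat both the limit regions and the regions with a finite cutoff.

**3.3.1. Theorem.** *a) Formula (1.1) holds. The function $\alpha$ is finite and continuous on $(0,\pi]$, strictly decreasing on $(0,\pi/2]$, and zero on $[\pi/2,\pi]$. It tends to $\alpha(0)=\infty$ as $\varphi\to0$.*

*b) In the space $[0,\infty)\times[0,\pi]$,*

$$\mathcal U=\{(R,\varphi)\mid R<\alpha(\varphi)\},\qquad \mathcal U\cup\Gamma=\{(R,\varphi)\mid R\le\alpha(\varphi)\}.$$

*c) Within the range $0<\varphi\le\pi/2$, the set $\mathcal U\cup\Gamma$ is the union of the regions $\mathcal R_D(P)$, $P\in\Gamma$. It is also the union of the regions $\mathcal R_{D,c}(P)$, if for each $P=(R_0,t_0)\in\Gamma$ one chooses any cutoff with $a_c\ge R_0+7$.*

**Proof.** By Proposition 2.3.1, the set $W=\{(R,t)\mid 0\le R<\beta(t)\}$ is open in $[0,\infty)\times[-1,1]$. We show that $\mathcal U=W$.

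Let $(R,t)\in W$ with $R>0$ and $t<1$. By the definition of $\beta$, we have $2\le\lceil2^{nR}\rceil\le N(n,t)$ for infinitely many $n$. Lemma 3.1.1 provides code points $(n^{-1}\log_2\lceil2^{nR}\rceil,\,t)$, and these converge to $(R,t)$. Hence every non–empty open subset of $W$ meets $\mathcal P$. Applying this to punctured neighbourhoods, we get $W\subset\mathcal A$, and so $W\subset\mathcal U$.

Conversely, suppose that $(R,t)\in\mathcal U$ and $R\ge\beta(t)$. Then $t<1$. Since $\mathcal U$ is open, we may increase $R$ slightly and assume $R>\beta(t)$. By continuity there are $u\in(t,1)$ and $r$ with $\beta(u)<r<R$. Consider the open set

$$O=\{(R',t')\mid R'>r,\ t'<u\}.$$

A code $X\subset S^{n-1}$ with code point in $O$ satisfies $2^{nr}<\operatorname{card}X\le N(n,u)$. As $r>\beta(u)$, this leaves finitely many values of $n$, and finitely many cardinalities for each. So $\mathcal P\cap O$, and with it $\mathcal A\cap O$, lies on finitely many lines $R'=\mathrm{const}$. But $\mathcal A\cap O$ contains a neighbourhood of $(R,t)$, which is a contradiction.

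Thus $\mathcal U=W$ and $\alpha(\varphi)=\beta(\cos\varphi)$. This proves b), and a) follows from Proposition 2.3.1.

For c), let $P=(R_0,t_0)$ with $R_0=\beta(t_0)$ and $0\le t_0<1$. By (2.2), all points of $\mathcal R_D(P)$ satisfy $R\le\beta(t)$; this includes the points (3.1). If $a_c\ge R_0+7$, then by (2.3) the points (3.2) satisfy

$$R\le\beta(t_0)-7\,\frac{t_0-t}{1-t_0}\le\beta(t).$$

So each of the regions lies in $\mathcal U\cup\Gamma$. Each also contains the segment from $(0,t_0)$ to $P$, and these segments fill the part of $\mathcal U\cup\Gamma$ over $0\le t<1$. ∎

**3.3.2. Remark.** Some restriction on finite cutoffs in c) is necessary, even for the cutoffs used in [ManMar19]. These are $t_c=\cos\varphi_c$ and $a_c=\lfloor H(\varphi_c)\rfloor$, where

$$H(\varphi)=\log_2(1+\rho)+\rho\log_2(1+1/\rho),\qquad \rho=\frac{1-\sin\varphi}{2\sin\varphi}.$$

As $\varphi\to0$, we have $H(\varphi)+\log_2\sin\varphi\to\log_2(e/2)<1/2$. Take a small $\varphi_c$ with $H(\varphi_c)\in\mathbf Z+\frac12$. Lemma 2.1.1 c) gives $0<a_c<\beta(t_c)$, so $a_c=\beta(t_1)$ for some $t_1\in(0,t_c)$.

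For $P=(\beta(t_0),t_0)$ with $t_0\uparrow t_1$, the slope in (3.2) tends to zero. Eventually $\mathcal R_{D,c}(P)$ contains points with $t=0$ and $R>0$, which lie above $\Gamma$. The cutoff must therefore be removed with $P$ held fixed, as in sec. 3.2.

**3.4. Multiplicity of code points.** Theorem 2.10.1 of [ManMar19] now follows as well.

**3.4.1. Theorem.** *A code point $P\notin\Gamma$ belongs to $\mathcal U$ exactly when it is the code point of a sequence of codes whose dimensions and cardinalities tend to infinity.*

**Proof.** Let $P=(R,t)$. If such a sequence exists, then $R\le\beta(t)$. Equality is excluded since $P\notin\Gamma$, so $P\in\mathcal U$.

Conversely, let $P\in\mathcal U$. Write $R=q^{-1}\log_2m$ with integers $q\ge1$, $m\ge2$, and choose $R'$ with $R<R'<\beta(t)$. There are infinitely many $n$ with $N(n,t)\ge2^{nR'}$. For every sufficiently large such $n$, the integer $j=\lceil n/q\rceil$ satisfies

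$$N(jq,t)\ge2^{nR'}\ge2^{jqR}=m^j .$$

Lemma 3.1.1 gives a code of dimension $jq$ and cardinality $m^j$ whose code point is $P$. ∎
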